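# Under-parameterized Low-Rank Learning: Exact Thresholds and Optimization Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank model is often trained at a rank too small to minimize its loss, so the gradient of the loss does not vanish at the best model. Ha, Liu and Barber proved that the factorized problem has no spurious second-order points if this gradient is small and the restricted condition number is below 2. A known example fails at condition number 3, and they asked for the exact correspondence between conditioning and global optimality. We determine it, for every rank and with or without weight decay. Under their hypotheses the critical condition number is $(3+\sqrt5)/2$, and below it we find the exact admissible size of the gradient. We also find the exact threshold under the stronger restricted Hessian hypothesis, which covers least squares. Below either threshold we prove a quantitative strict saddle property and global linear convergence of projected gradient descent.

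## 1. Introduction

Many learning methods fit a large matrix through two thin factors. Examples include reduced-rank regression, weighted low-rank approximation, linear networks with a bottleneck, and low-rank adaptation of pretrained models. Given a $C^2$ loss $f:\mathbb R^{m\times n}\to\mathbb R$, a rank $r<\min(m,n)$ and a weight decay parameter $\lambda\ge0$, they minimize

$$F(L,R)=f(LR^\top)+\tfrac\lambda2\big(\|L\|_F^2+\|R\|_F^2\big),\qquad L\in\mathbb R^{m\times r},\ R\in\mathbb R^{n\times r}.\tag{1.1}$$

In terms of the product, this is the problem

$$\min_{X\in\mathcal M}\ \Psi(X):=f(X)+\lambda\|X\|_*,\qquad \mathcal M=\{X:\operatorname{rank}X\le r\}.\tag{1.2}$$

Here $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|$ are the Frobenius, nuclear and spectral norms, and $\sigma_i$ is the $i$-th largest singular value. A *second-order point* of $F$ satisfies $\nabla F=0$ and $\nabla^2F\succeq0$. It is *spurious* if it is not a global minimizer.

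Let $Z$ solve (1.2). We measure how strongly the rank constraint acts by the *residual ratio*

$$\rho=\frac{(\|\nabla f(Z)\|-\lambda)_+}{\sigma_r(Z)},\qquad\text{with }\rho=0\text{ if }\operatorname{rank}Z<r.\tag{1.3}$$

For $f(X)=\frac12\|X-A\|_F^2$ and $\lambda=0$, this is $\sigma_{r+1}(A)/\sigma_r(A)$. We call the problem under-parameterized when $\rho>0$.

Suppose that $f$ is $\alpha$-strongly convex and $\beta$-smooth between matrices of rank at most $r$. For $\lambda=0$, Ha, Liu and Barber [7, Theorem 2] showed that no spurious second-order point exists if $\rho<2\alpha-\beta$. This requires $\beta/\alpha<2$, while the counterexample of [20] has $\beta/\alpha=3$. They posed the problem of closing this gap and identifying "an exact correspondence between condition number and the global optimality guarantee". They also left approximate second-order points for future work. We therefore consider three questions.

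> **Q1.** For which $(\alpha,\beta,\rho)$ do the hypotheses of [7] exclude spurious second-order points?
>
> **Q2.** Does the answer change for least squares, or more generally under restricted bounds on the Hessian?
>
> **Q3.** Is the landscape quantitatively benign throughout the resulting range?

**Contributions.** We answer Q1 and Q2 with two different thresholds, each matched by counterexamples.

| Hypothesis | No spurious points if $\rho$ is below | Critical $\beta/\alpha$ |
|---|---|---|
| Restricted convexity and smoothness, by [7] | $2\alpha-\beta$ | between $2$ and $3$ |
| Same hypothesis, exact | $\dfrac{3\alpha\beta-\alpha^2-\beta^2}{2\beta-\alpha}$ | $\dfrac{3+\sqrt5}2$ |
| Restricted Hessian bounds, exact | $\dfrac{\beta(3\alpha-\beta)}{3\beta-\alpha}$ | $3$ |

Our under-parameterized setting follows the analysis of Spectral Neural Networks by Li, Sonthalia and García Trillos [11]. They study the under-parameterized loss $\|YY^\top-A\|_F^2$ for a fixed target $A$. They write approximate stationarity as a sum of squared spectral differences, weighted by the squared overlaps between the singular vectors of $Y$ and those of $A$. Splitting this sum at the eigengap, they show that a nearly stationary point is close to the optimum or has an escape direction. The main such direction moves the weakest column out of the current column space.

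A general loss has no fixed target. We instead give each stationary point $X$ its own target, $\alpha X-\nabla f(X)$, and compare the targets of $X$ and $Z$ through the same kind of overlap sum. The weakest-column direction bounds the tail of the first target, and $\rho$ bounds the tail of the second. The comparison reduces to the smallest singular value of one $2\times2$ matrix, which yields both thresholds.

Our main results are these:

- No spurious second-order points exist below the thresholds (Theorem 2.1), and spurious local minima exist immediately above them (Theorem 2.2).
- Below the thresholds, a balanced factorization with small gradient is close to optimal or has an explicit escape direction (Theorem 3.1).
- In the same range, projected gradient descent converges linearly from every starting point (Theorem 3.2).

### 1.1. Related work

**Inactive rank constraints.** Benign landscapes under restricted isometry were established in [3, 5], among others. The isometry constant $1/2$, that is $\beta/\alpha=3$, is sharp in rank one [20, 21]. Under restricted Hessian bounds, [17] treats general losses with $\beta/\alpha<3$ in rank one and $\beta/\alpha\le2$ in any rank, and proves a strict saddle property for $\beta/\alpha<2$. R. Y. Zhang [18, 19] obtained the sharp constant for symmetric factorizations of any rank, including over-parameterized ones. These exact guarantees concern $\rho=0$. We claim no novelty for the number 3 in the last row of the table.

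**Active rank constraints.** The closest work is [7]. Uschmajew and Vandereycken [16] study critical points of quadratic losses with a small residual. For noisy recovery, [13, 18] bound the distance from second-order points to a ground truth, which still allows spurious points near it. Kim, Kim and Ryu [10] treat low-rank adaptation with weight decay and obtain the ratio 2 under related hypotheses. Some restriction is necessary, since weighted low-rank approximation is NP-hard [6].

**Techniques.** The landscape of the isotropic loss goes back to Baldi and Hornik [1]. The weakest-column direction also appears in [7], and Lemma A.3 below is essentially in [7, 10]. Targets of the form "point minus gradient" are used in [15] for a different objective. Doubly stochastic overlaps underlie the Hoffman–Wielandt inequality [8], and restricted co-coercivity appears in [14]. The classical analysis of singular value projection requires isometry constant below $1/3$ [9]. Our convergence proof follows the error bound scheme of [12].

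## 2. Exact thresholds

Fix $0<\alpha<\beta$. The first assumption is that of [7].

**Assumption (RS).** For all $X,Y\in\mathcal M$,

$$\tfrac\alpha2\|Y-X\|_F^2\le f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle\le\tfrac\beta2\|Y-X\|_F^2.\tag{2.1}$$

**Assumption (H).** For all $X,W$ of rank at most $2r$,

$$\alpha\|W\|_F^2\le\nabla^2f(X)[W,W]\le\beta\|W\|_F^2.$$

Assumption (H) implies (RS), and the two are equivalent for quadratic $f$. Either implies that (1.2) has a solution. To treat them together, set

$$\delta=\begin{cases}\beta-\alpha&\text{under (RS)},\\ (\beta-\alpha)/2&\text{under (H)},\end{cases}\qquad c=\alpha+\delta,\qquad \rho^*=\frac{c^2}{\beta+\delta}-\delta.\tag{2.2}$$

Explicitly,

$$\rho^*_{\rm RS}=\frac{3\alpha\beta-\alpha^2-\beta^2}{2\beta-\alpha},\qquad \rho^*_{\rm H}=\frac{\beta(3\alpha-\beta)}{3\beta-\alpha},$$

and $2\alpha-\beta<\rho^*_{\rm RS}<\rho^*_{\rm H}<\alpha$. Each theorem below holds under either assumption, with the corresponding $\rho^*$.

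### 2.1. Below the threshold

**Theorem 2.1 (No spurious second-order points).** *If a solution $Z$ of (1.2) has $\rho<\rho^*$, then every second-order point $(L,R)$ of $F$ satisfies $LR^\top=Z$ and is a global minimizer.*

**Remark 2.1.** For least squares with rank-$2r$ isometry constant $\delta$, the condition reads $\rho<(1+\delta)(1-2\delta)/(1+2\delta)$. It is non-vacuous for every $\delta<1/2$, whereas the condition of [7] is $\rho<1-3\delta$.

The hypothesis can also be checked on the spectrum of the unconstrained minimizer. The next statement applies, for example, to weighted low-rank approximation with weights in $[\alpha,\beta]$.

**Corollary 1 (An eigengap criterion).** *Let $\lambda=0$, $\beta<3\alpha$, and $\alpha I\preceq\nabla^2f\preceq\beta I$ everywhere. Let $A$ be the unconstrained minimizer of $f$ and $A_r$ a best rank-$r$ approximation of it. With $\delta,c$ as for (H), put $\varepsilon=\frac\delta c\sqrt{\beta/\alpha}\,\|A-A_r\|_F$. Then $F$ has no spurious second-order points if*

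$$\sigma_{r+1}(A)+\varepsilon<\frac{\rho^*_{\rm H}}{c}\,\big(\sigma_r(A)-\varepsilon\big).$$

As $\beta\downarrow\alpha$, this becomes the eigengap condition $\sigma_{r+1}(A)<\sigma_r(A)$ of [11]. Theorem 2.1 and Corollary 1 are proved in Appendix B.

### 2.2. Above the threshold

**Theorem 2.2 (Sharpness).** *Let $r\ge1$, $\min(m,n)\ge2r$ and $\lambda\ge0$. For every $\rho\ge0$ with $\rho^*<\rho<\alpha$, there is a $C^\infty$ loss satisfying the corresponding assumption such that:*

1. *problem (1.2) has a unique solution, which has rank $r$ and residual ratio $\rho$;*
2. *$\Psi$ has another strict local minimizer on $\mathcal M$, and $F$ has a spurious local minimizer.*

*Under (H), the loss can be taken to be a strongly convex quadratic.*

The proof is in Appendix C.

**Remark 2.2.** We have $\rho^*_{\rm RS}<0$ exactly when $\beta/\alpha>(3+\sqrt5)/2\approx2.618$. Beyond this value, (RS) allows spurious minima even when $\lambda=0$, $r=1$ and $\nabla f(Z)=0$. Thus the known constant 3 does not extend to the hypotheses of [7]. The reason is that (2.1) leaves some freedom in the component of $\nabla f$ normal to $\mathcal M$.

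## 3. Landscape below the threshold

In this section $\rho<\rho^*$, and we write

$$\Gamma=\rho^*-\rho,\qquad z=\sigma_r(Z).$$

The symbols $c_1$ and $C$ denote positive absolute constants. A factorization is *balanced* if $L^\top L=R^\top R$. Any factorization can be balanced without changing its product or increasing $F$.

As in [11], we distinguish three regions: large gradient, negative curvature, and a neighborhood of the optimum.

**Theorem 3.1 (Strict saddle property).** *Suppose $z>0$. Let $(L,R)$ be balanced, and let $q$ be a unit eigenvector for the smallest eigenvalue of $L^\top L$. At least one of the following holds.*

1. *The gradient is large:* $\|\nabla F(L,R)\|_F>c_1\beta\,(\Gamma z/\beta)^{3/2}r^{-1/4}$.
2. *There are unit vectors $u,v$ such that $\Theta=(uq^\top,vq^\top)$ satisfies*
$$\nabla^2F(L,R)[\Theta,\Theta]\le-\tfrac18\Gamma z\,\|\Theta\|_F^2.$$
3. *The product is close to optimal:*
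$$\|LR^\top-Z\|_F\le\min\Big\{\frac z2,\ \frac{C\,\|\nabla F(L,R)\|_F}{\Gamma\sqrt z}\Big\}.$$

No bound depends on $m$, $n$ or $\sigma_1(Z)$.

Next consider projected gradient descent with step size $1/\beta'$. Given an SVD $\beta'X-\nabla f(X)=\sum_i\sigma_iu_iv_i^\top$, one step is

$$X_+=\frac1{\beta'}\sum_{i\le r}(\sigma_i-\lambda)_+\,u_iv_i^\top.\tag{3.1}$$

**Theorem 3.2 (Global linear convergence).** *If $\beta<\beta'\le\beta+\Gamma/2$, then for every $X\in\mathcal M$,*

$$\Psi(X_+)-\Psi(Z)\le\Big(1-c_1\frac{(\beta'-\beta)\Gamma^2}{\beta^3}\Big)\big(\Psi(X)-\Psi(Z)\big).$$

Both theorems are proved in Appendix D.

**Remark 3.1.** The threshold is sharp for this iteration too. The spurious point constructed for Theorem 2.2 is a fixed point of (3.1) for every $\beta'\ge\beta$.

## 4. Conclusions

We have determined how large a residual gradient a factorized low-rank problem can tolerate before spurious minima can appear. The answer depends on how restricted curvature is defined, and the two standard definitions have different critical condition numbers.

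The thresholds are worst-case statements, so structured or random losses may be benign well beyond them. We have not treated the boundary $\rho=\rho^*$, and our examples require $\min(m,n)\ge2r$. We have also not optimized the dependence on $\Gamma$ in Theorem 3.2.

## Appendix A. Auxiliary results

Let $X\in\mathcal M$ have compact SVD $U\Sigma V^\top$, and put $P_X=UU^\top$ and $Q_X=VV^\top$. A matrix $S$ is *normal at $X$* if $P_XS=0$ and $SQ_X=0$. A pair $(X,G)$ is *$\eta$-stable* if

$$G=-\lambda UV^\top-S,\qquad S\text{ is normal at }X,\qquad \|S\|\le\lambda+\beta\sigma_r(X)+\eta.\tag{A.1}$$

**Lemma A.1** (see [2]). *If $\operatorname{rank}X=r$, $S$ is normal at $X$, and $Y\in\mathcal M$, then*

$$|\langle S,Y-X\rangle|\le\frac{\|S\|}{2\sigma_r(X)}\|Y-X\|_F^2.$$

*Proof.* Scale so that $\|S\|=\sigma_r(X)$. By [4], $X$ is a best rank-$r$ approximation of $X\pm S$. Expand the resulting inequality $\|S\|_F^2\le\|Y-X\mp S\|_F^2$. ∎

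**Lemma A.2 (Weakest-column direction).** *Let $(L,R)$ be balanced, $X=LR^\top$, and $q$ as in Theorem 3.1. For unit vectors $u,v$ and $\Theta=(uq^\top,vq^\top)$,*

$$\tfrac12\nabla^2F[\Theta,\Theta]\le u^\top\nabla f(X)v+\lambda+2\beta\sigma_r(X).$$

*If $P_Xu=0$, the last term can be replaced by $\beta\sigma_r(X)$.*

*Proof.* Along $\Theta$, the product moves on the curve $X+\tau T+\tau^2uv^\top\in\mathcal M$, where $T=u(Rq)^\top+(Lq)v^\top$. Hence

$$\nabla^2F[\Theta,\Theta]=2u^\top\nabla f(X)v+2\lambda+\nabla^2f(X)[T,T].$$

Applying (2.1) along this curve and letting $\tau\to0$ gives $\nabla^2f(X)[T,T]\le\beta\|T\|_F^2$. By balancedness, $\|Lq\|^2=\|Rq\|^2=\sigma_r(X)$, and $Lq$ lies in the column space of $X$. Both claims follow from $\|T\|_F^2=2\sigma_r(X)+2\langle u,Lq\rangle\langle v,Rq\rangle$. ∎

A balanced factorization has the form $L=U\Sigma^{1/2}O^\top$, $R=V\Sigma^{1/2}O^\top$ with $O^\top O=I$. Therefore, with $G=\nabla f(X)$,

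$$\|\nabla F\|_F^2=\|(GV+\lambda U)\Sigma^{1/2}\|_F^2+\|(G^\top U+\lambda V)\Sigma^{1/2}\|_F^2.\tag{A.2}$$

**Lemma A.3.** *If $(L,R)$ is a second-order point and $X=LR^\top$, then $(X,\nabla f(X))$ is $0$-stable and $F(L,R)=\Psi(X)$.*

*Proof.* Put $G=\nabla f(X)$. Suppose first that $(L,R)$ is balanced. Then $F=\Psi$, and by (A.2) the matrix $S=-G-\lambda UV^\top$ is normal at $X$. If $S\ne0$, Lemma A.2 applied to its top singular vectors gives $\|S\|\le\lambda+\beta\sigma_r(X)$.

If $\lambda>0$, stationarity gives $\lambda L^\top L=-L^\top GR=\lambda R^\top R$, so the point is balanced.

If $\lambda=0$, then $F=\Psi$ always. When $\operatorname{rank}X=r$, a linear change of variables $(L,R)\mapsto(LM,RM^{-\top})$ balances the point and preserves $F$. When $\operatorname{rank}X<r$, one factor has a kernel, say $Lq=0$ with $\|q\|=1$. The Hessian along $(\tau uq^\top,\tau^{-1}vq^\top)$ is then $2u^\top Gv+O(\tau^2)$. It is nonnegative for all $u,v,\tau$, so $G=0$. ∎

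A balanced factorization of $Z$ minimizes $F$. Hence $(Z,\nabla f(Z))$ is $0$-stable, $\rho\le\beta$, and the normal part $S_Z$ in (A.1) satisfies

$$\|S_Z\|\le\lambda+\rho z.\tag{A.3}$$

## Appendix B. Proofs of Theorem 2.1 and Corollary 1

For $X\in\mathcal M$, define a set of test points $\mathcal T(X)$. Under (RS) it is $\mathcal M$. Under (H) it is the linear space of matrices with columns in $\operatorname{col}X+\operatorname{col}Z$ and rows in $\operatorname{row}X+\operatorname{row}Z$. These matrices have rank at most $2r$. In both cases, (2.1) holds between any two points of $\mathcal T(X)$.

### B.1. Comparison of two stable pairs

**Proposition B.1.** *Let $\rho<\rho^*$ and let $(X,G)$ be $(\Gamma z/4)$-stable. Suppose there are $f_0\in\mathbb R$ and $\xi\ge0$ such that, for all $Y\in\mathcal T(X)$,*

$$\tfrac\alpha2\|Y-X\|_F^2-e(Y)\le f(Y)-f_0-\langle G,Y-X\rangle\le\tfrac\beta2\|Y-X\|_F^2+e(Y),\tag{B.1}$$

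*where $e(Y)=\beta\xi(\|Y-X\|_F+\xi)$. Then $\|X-Z\|_F\le C_0\beta\xi/\Gamma$ with $C_0=336$.*

*Proof.* Put $w=\beta-\alpha$, $\gamma=\Gamma/4$, $E=X-Z$, and

$$D=(\alpha X-G)-(\alpha Z-\nabla f(Z)).$$

Since $0<\rho^*<\alpha$, we have $\beta<3\alpha$ and $\delta+\gamma<3\alpha$.

**Step 1: restricted co-coercivity.** Let $Y_1=X+M_1$ and $Y_2=Z-M_2$ be test points. At $Y_1$, combine the lower bound (2.1) based at $Z$ with the upper bound (B.1). At $Y_2$, combine the lower bound (B.1) with the upper bound (2.1) based at $Z$. Adding the results cancels $f_0$ and $f(Z)$ and leaves

$$\langle D,E+M_1+M_2\rangle\le\tfrac w2\big(\|M_1\|_F^2+\|M_2\|_F^2\big)+e(Y_1)+e(Y_2).\tag{B.2}$$

Under (RS), use $(M_1,M_2)=(P_XD,P_ZD)/w$ and $(M_1,M_2)=(DQ_X,DQ_Z)/w$, and average. These choices are admissible because each preserves a column space or a row space. Set

$$N^2=\tfrac14\big(\|P_XD\|_F^2+\|DQ_X\|_F^2+\|P_ZD\|_F^2+\|DQ_Z\|_F^2\big).$$

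Under (H), first replace $G$ and $\nabla f(Z)$ by their orthogonal projections onto $\mathcal T(X)$. This does not affect (B.2). It compresses the normal parts, which stay normal and do not increase in spectral norm, so (A.1) and (A.3) persist. Now $D\in\mathcal T(X)$. Take $M_1=M_2=D/w$ and set $N=\|D\|_F$.

In both cases, multiplying by $w$ gives

$$N^2+w\langle D,E\rangle\le\beta\xi\big(2N+w\|E\|_F+2w\xi\big).\tag{B.3}$$

**Step 2: expansion in overlaps.** Pad the matrices with zeros to make them square. By stability, there are orthonormal bases in which

$$X=\sum_ix_iu_iv_i^\top,\qquad \alpha X-G=\sum_ia_iu_iv_i^\top,$$

$$Z=\sum_jz_ju_j'v_j'^\top,\qquad \alpha Z-\nabla f(Z)=\sum_jb_ju_j'v_j'^\top,$$

with all coefficients nonnegative. Put $k=\operatorname{rank}X$ and $l=\operatorname{rank}Z$, and list the positive $x_i$ and $z_j$ first. Then

$$\begin{aligned}a_i&=\lambda+\alpha x_i\ \ (i\le k),&\qquad a_i&\le\lambda+\beta\sigma_r(X)+\gamma z\ \ (i>k),\\ b_j&=\lambda+\alpha z_j\ \ (j\le l),& b_j&\le\lambda+\rho z\ \ (j>l).\end{aligned}\tag{B.4}$$

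Define

$$p_{ij}=\tfrac12\big(\langle u_i,u_j'\rangle^2+\langle v_i,v_j'\rangle^2\big),\qquad o_{ij}=\big(\langle u_i,u_j'\rangle-\langle v_i,v_j'\rangle\big)^2,$$

and $d_{ij}=p_{ij}(a_i-b_j)^2+o_{ij}a_ib_j$. The matrix $(p_{ij})$ is doubly stochastic, and $\langle u_i,u_j'\rangle\langle v_i,v_j'\rangle=p_{ij}-o_{ij}/2$. Expanding gives

$$\begin{gathered}\tfrac12\big(\|u_i^\top D\|^2+\|Dv_i\|^2\big)=\sum_jd_{ij},\qquad \tfrac12\big(\|u_j'^\top D\|^2+\|Dv_j'\|^2\big)=\sum_id_{ij},\\ \langle D,E\rangle=\sum_{i,j}\Big[p_{ij}(a_i-b_j)(x_i-z_j)+\tfrac12o_{ij}(a_iz_j+b_jx_i)\Big],\\ \|E\|_F^2=\sum_{i,j}\big[p_{ij}(x_i-z_j)^2+o_{ij}x_iz_j\big].\end{gathered}\tag{B.5}$$

Consider the blocks

$$I_0=\{i\le k,\ j\le l\},\qquad I_1=\{i\le k,\ j>l\},\qquad I_2=\{i>k,\ j\le l\}.$$

Let $d_0^2,d_1^2,d_2^2$ be the sums of $d_{ij}$ over them. Under (H), include the remaining block in $d_0^2$ as well. With $\omega=1/2$ under (RS) and $\omega=1$ under (H),

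$$N^2=d_0^2+\omega(d_1^2+d_2^2),\qquad w=2\omega\delta.\tag{B.6}$$

Define $\mathbf s=(s,t)$ with $s,t\ge0$, and $\mathbf y=(y_1,y_2)$, by

$$s^2=\sum_{I_1}p_{ij}x_i^2,\qquad t^2=\sum_{I_2}p_{ij}z_j^2,$$

$$sy_1=\sum_{I_1}p_{ij}(a_i-b_j)x_i,\qquad ty_2=\sum_{I_2}p_{ij}(b_j-a_i)z_j.$$

We take $y_1=0$ if $s=0$, and $y_2=0$ if $t=0$. By Cauchy–Schwarz, $|y_1|\le d_1$ and $|y_2|\le d_2$. On $I_0$ we have $a_i-b_j=\alpha(x_i-z_j)$ and $a_ib_j\ge\alpha^2x_iz_j$. Thus (B.5) implies

$$\langle D,E\rangle\ge\mathbf s\cdot\mathbf y,\qquad \|E\|_F^2\le d_0^2/\alpha^2+|\mathbf s|^2.\tag{B.7}$$

**Step 3: counting dimensions.** Let $m_0,m_1,m_2$ be the sums of $p_{ij}$ over $I_0,I_1,I_2$. Then $m_1=k-m_0$ and $m_2=l-m_0$. If $z>0$, then $l=r\ge k$, so $m_1\le m_2$. If $\sigma_r(X)>0$, then likewise $m_2\le m_1$. In all cases,

$$z\sqrt{m_1}\le t,\qquad z\sqrt{m_2}\le t,\qquad \sigma_r(X)\sqrt{m_2}\le s.$$

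Also $\sum_{I_1}p_{ij}x_i\le s\sqrt{m_1}$ and $\sum_{I_2}p_{ij}z_j\le t\sqrt{m_2}$. Combining these bounds with (B.4) gives

$$y_1\ge\alpha s-\rho t,\qquad y_2\ge\alpha t-\beta s-\gamma t.$$

Hence $\mathbf v=\mathbf y+\delta\mathbf s$ satisfies, entrywise,

$$\mathbf v+\begin{pmatrix}0\\\gamma t\end{pmatrix}\ge K\mathbf s,\qquad K=\begin{pmatrix}c&-\rho\\-\beta&c\end{pmatrix}.\tag{B.8}$$

**Step 4: the $2\times2$ matrix.** Since $\rho<\rho^*<c^2/\beta$, we have $\det K>0$, and $K^{-1}$ has nonnegative entries. Exchanging the rows of $K$ gives a symmetric matrix. Its eigenvalues are $\mu$ and $-(\beta+\rho+\mu)$, where $\mu>0$ solves $(\beta+\mu)(\rho+\mu)=c^2$. Thus $\|K^{-1}\|=1/\mu$.

The function $x\mapsto c^2/(\beta+x)-x$ is decreasing and 2-Lipschitz on $[0,\infty)$, because $c\le\beta$. It equals $\rho^*$ at $\delta$ and $\rho$ at $\mu$. Therefore $\mu\ge\delta+2\gamma$.

Multiply (B.8) by $K^{-1}$ and use $\mathbf s\ge0$. This gives $\mu|\mathbf s|\le|\mathbf v|+\gamma|\mathbf s|$, and so

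$$|\mathbf v|\ge(\delta+\gamma)|\mathbf s|.\tag{B.9}$$

**Step 5: conclusion.** Put

$$\nu^2=(d_1^2+d_2^2-|\mathbf y|^2)+|\mathbf v|^2,\qquad J^2=d_0^2+\nu^2.$$

Then $\nu\ge|\mathbf v|\ge(\delta+\gamma)|\mathbf s|$. By (B.6) and (B.7),

$$N^2+w\langle D,E\rangle\ge d_0^2+\omega\big(\nu^2-\delta^2|\mathbf s|^2\big)\ge\frac{\gamma}{2(\delta+\gamma)}J^2.$$

The triangle inequality gives $(d_1^2+d_2^2)^{1/2}\le\nu+\delta|\mathbf s|\le2\nu$, so $N\le2J$.

Set $\bar J=J/(\delta+\gamma)$. By (B.7) and $\delta+\gamma<3\alpha$, we have $\|E\|_F\le3\bar J$. Since $w\le2\delta$, inequality (B.3) now yields

$$\tfrac12\gamma\bar J^2\le\beta\xi(10\bar J+4\xi).$$

Either $\bar J\le\xi$, or this inequality gives $\bar J\le28\beta\xi/\gamma$. In both cases $\|E\|_F\le84\beta\xi/\gamma=336\beta\xi/\Gamma$. ∎

### B.2. Proof of Theorem 2.1

Let $(L,R)$ be a second-order point and $X=LR^\top$. By Lemma A.3, $(X,\nabla f(X))$ is $0$-stable. Condition (B.1) holds with $f_0=f(X)$ and $\xi=0$. Proposition B.1 gives $X=Z$, and Lemma A.3 gives $F(L,R)=\Psi(Z)$. ∎

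### B.3. Proof of Corollary 1

If $\operatorname{rank}Z<r$, then $\rho=0<\rho^*_{\rm H}$ and Theorem 2.1 applies. So assume $z>0$.

From $f(Z)\le f(A_r)$ we get $\|Z-A\|_F\le\sqrt{\beta/\alpha}\,\|A-A_r\|_F$. Put $A_Z=Z-\nabla f(Z)/c$. Since $\nabla f(A)=0$ and $\|\nabla^2f-cI\|\le\delta$,

$$\|A_Z-A\|_F\le\tfrac\delta c\|Z-A\|_F\le\varepsilon.$$

By Weyl's inequality and the hypothesis, $\sigma_{r+1}(A_Z)/\sigma_r(A_Z)<\rho^*_{\rm H}/c$.

The gradient $\nabla f(Z)$ is normal at $Z$. So the nonzero singular values of $A_Z$ are those of $Z$ together with those of $\nabla f(Z)/c$, the largest of which is $\rho z/c$. If $\rho>c$, the ratio above would be at least $c/\rho\ge c/\beta>\rho^*_{\rm H}/c$, a contradiction. Hence $\rho\le c$ and the ratio equals $\rho/c$. Thus $\rho<\rho^*_{\rm H}$, and Theorem 2.1 applies. ∎

## Appendix C. Proof of Theorem 2.2

Let $J_1$ and $J_2$ be the $m\times n$ diagonal matrices with ones in positions $1,\dots,r$ and $r+1,\dots,2r$, respectively, and zeros elsewhere. We will construct $f$ so that, for some $s\in(0,1)$ and $0<a<\beta s$,

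$$X=sJ_1,\qquad Z=J_2,\qquad \nabla f(X)=-aJ_2,\qquad \nabla f(Z)=-\rho J_1.\tag{C.1}$$

By (2.1) and Lemma A.1, this implies $f(Y)-f(Z)\ge\frac{\alpha-\rho}2\|Y-Z\|_F^2$ on $\mathcal M$. So for $\lambda=0$, the unique solution is $Z$, with residual ratio $\rho$. It remains to make $X$ a strict local minimizer on $\mathcal M$.

For $\lambda>0$, subtract $\lambda\langle J_1+J_2,Y\rangle$ from the loss. Together with the nuclear norm term, this adds to $\Psi$ a nonnegative function that vanishes at $X$ and $Z$. Both minimality properties and the residual ratio are preserved. Finally, $F(L,R)\ge\Psi(LR^\top)$ with equality at balanced points, so a balanced factorization of $X$ is a spurious local minimizer of $F$.

Put $s^*=c/(\beta+\delta)$ and $s_\rho=(\rho+\delta)/c$. The hypothesis $\rho^*<\rho<\alpha$ is equivalent to $s^*<s_\rho<1$.

### C.1. The example for (H)

Take $s=s_\rho$ and

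$$f(Y)=\tfrac\beta2\|Y\|_F^2-\tfrac{\delta}{2r}\langle J_1-J_2,Y\rangle^2-c\,\langle sJ_1+J_2,Y\rangle.$$

The Hessian has eigenvalues $\beta$ and $\beta-2\delta=\alpha$. Using $c=\beta-\delta$, differentiation gives (C.1) with $a=c-\delta s>0$. Since $s>s^*$, we have $a<\beta s$.

For $Y\in\mathcal M$ near $X$, put $\tau=\langle J_1,Y-X\rangle/r$ and $X'=(s+\tau)J_1$. Then $\|Y-X\|_F^2=r\tau^2+\|Y-X'\|_F^2$. Lemma A.1 at $X'$ gives $|\langle J_2,Y\rangle|\le\|Y-X'\|_F^2/(2(s+\tau))$. Therefore

$$f(Y)-f(X)\ge\tfrac12\Big(\beta-\frac a{s+\tau}\Big)\|Y-X'\|_F^2+\tfrac12(\beta-\delta)r\tau^2-O(\|Y-X\|_F^3).$$

This is positive for $Y\ne X$ close to $X$. ∎

### C.2. The example for (RS)

Here $\delta=\beta-\alpha$, $c=\beta$ and $s^*>1/2$. We start from a radial function. We then change its normal derivative near $Z$ and its Hessian near $X$.

**Step 1: the radial function.** At $s=s_\rho$ we have $\alpha s-\rho=\delta(1-s)>0$. Fix $s\in(s^*,s_\rho)$ close enough to $s_\rho$ that

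$$0<\alpha s-\rho<\delta(1-s).$$

For $\alpha<\alpha_1<\beta_1<\beta$, choose a smooth $h$ on $[0,\infty)$ with $h(0)=h'(0)=0$. Let $h''$ equal $\alpha_1$ on $[0,s]$, increase to $\beta_1$ on a short interval to the right of $s$, and equal $\beta_1$ afterwards.

As $\alpha_1\to\alpha$, $\beta_1\to\beta$ and the interval shrinks, $h'(s)\to\alpha s$ and $h'(1)\to\beta-\delta s$. We can therefore fix these choices so that $a=h'(1)$ and $b=h'(s)-\rho$ satisfy

$$a<\beta_1s,\qquad 0<b<\min\{a-\alpha_1,\ \beta_1-a\}.\tag{C.2}$$

Indeed, the first inequality becomes $s>s^*$ in the limit, and the minimum tends to $\delta\min\{1-s,s\}=\delta(1-s)$.

Let $H(Y)=r\,h(\|Y\|_F/\sqrt r)$. This function is smooth, and $\nabla H(Y)=\vartheta(Y)Y$, where $\vartheta(Y)=h'(x)/x$ at $x=\|Y\|_F/\sqrt r$. Its Hessian eigenvalues $h''(x)$ and $h'(x)/x$ lie in $[\alpha_1,\beta_1]$.

**Step 2: freedom in the normal derivative.** Let $W$ have rank $r$, and let $S$ be normal at $W$ with

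$$\|S\|\le\sigma_r(W)\min\{\vartheta(W)-\alpha_1,\ \beta_1-\vartheta(W)\}.\tag{C.3}$$

We claim that, for all $Y\in\mathcal M$,

$$\tfrac{\alpha_1}2\|Y-W\|_F^2\le H(Y)-H(W)-\langle\nabla H(W)+S,Y-W\rangle\le\tfrac{\beta_1}2\|Y-W\|_F^2.\tag{C.4}$$

Write $H(Y)-\frac{\alpha_1}2\|Y\|_F^2=\phi(\|Y\|_F)$, where $\phi$ is convex, and put $M=(\vartheta(W)-\alpha_1)W+S$. By (C.3), the top $r$ singular values of $M$ are those of its first summand. Their Euclidean norm is $\phi'(\|W\|_F)$.

Von Neumann's trace inequality thus gives $\langle M,Y\rangle\le\phi'(\|W\|_F)\|Y\|_F$ on $\mathcal M$, with equality at $Y=W$. By convexity,

$$\langle M,Y-W\rangle\le\phi(\|Y\|_F)-\phi(\|W\|_F).$$

This is the lower bound in (C.4). The same argument applied to $\frac{\beta_1}2\|\cdot\|_F^2-H$ and $-S$ gives the upper bound.

**Step 3: modification near $Z$.** Let $\pi$ be the best rank-$r$ approximation map. Choose a small closed ball $\mathcal B$ around $Z$ that excludes $X$ and on which $\sigma_r>\sigma_{r+1}$, so that $\pi$ is smooth there. Since $\vartheta(Z)=a$, (C.2) lets us also require that the right side of (C.3) exceeds $b$ on $\mathcal B$.

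Take a smooth cutoff $0\le\chi\le1$ supported in the interior of $\mathcal B$, with $\chi(Z)=1$. Set

$$\psi_Z(Y)=b\,\chi(Y)\,\langle J_1,Y-\pi(Y)\rangle.$$

This function vanishes on $\mathcal M$. At $W\in\mathcal M\cap\mathcal B$, the derivative of $\pi$ is the projection onto the tangent space of $\mathcal M$. Hence

$$\nabla\psi_Z(W)=b\,\chi(W)(I-P_W)J_1(I-Q_W).$$

This matrix is normal at $W$ and satisfies (C.3). In particular, $\nabla\psi_Z(Z)=bJ_1$.

**Step 4: modification near $X$.** Let $\zeta_0:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Put $\zeta(x)=\zeta_0(\epsilon\log(1/x))$, with $\zeta(0)=1$, and

$$\psi_X(Y)=\tfrac12\zeta(\|Y-X\|_F)\,\big(\beta_1I-\nabla^2H(X)\big)[Y-X,Y-X].$$

This function is smooth and is supported within distance $e^{-1/\epsilon}$ of $X$. We have $x|\zeta'(x)|+x^2|\zeta''(x)|=O(\epsilon)$. So, uniformly on the support as $\epsilon\to0$,

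$$\nabla^2(H+\psi_X)=(1-\zeta)\nabla^2H(X)+\zeta\beta_1I+o(1).$$

For small $\epsilon$, the Hessian of $H+\psi_X$ therefore lies between $\alpha I$ and $\beta I$ everywhere. At $X$ it equals $\beta_1I$.

**Step 5: verification.** Define

$$f(Y)=H(Y)+\psi_X(Y)+\psi_Z(Y)-\langle h'(s)J_1+aJ_2,Y\rangle.$$

Then (C.1) holds. We check (2.1) from a base point $W\in\mathcal M$ to a point $Y\in\mathcal M$.

If $W\notin\mathcal B$, then $\psi_Z(Y)$, $\psi_Z(W)$ and $\nabla\psi_Z(W)$ all vanish, and Step 4 gives (2.1).

If $W\in\mathcal B$, then (C.4) gives (2.1) for $f-\psi_X$ with the better constants $\alpha_1,\beta_1$. For small $\epsilon$, adding $\psi_X$ changes only the value at $Y$, and only when $Y$ is within $e^{-1/\epsilon}$ of $X$. For such $Y$, the distance $\|Y-W\|_F$ is bounded below independently of $\epsilon$, while $\sup|\psi_X|\to0$. So (2.1) holds for small $\epsilon$.

Finally, Taylor's theorem and Lemma A.1 give, for $Y\to X$ in $\mathcal M$,

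$$f(Y)-f(X)\ge\tfrac12\big(\beta_1-a/s-o(1)\big)\|Y-X\|_F^2.$$

By (C.2), $X$ is a strict local minimizer. ∎

## Appendix D. Proofs of the landscape results

### D.1. Proof of Theorem 3.1

Suppose that alternatives 1 and 2 fail, with $c_1=(4C_0)^{-3/2}$. Put

$$X=LR^\top,\qquad G=\nabla f(X),\qquad \theta=\frac{\Gamma z}{4C_0\beta\sqrt r}.$$

Let $\tilde X=\tilde U\tilde\Sigma\tilde V^\top$ be obtained from $X$ by deleting the singular values below $\theta$. Define

$$S=-(I-P_{\tilde X})G(I-Q_{\tilde X}),\qquad \tilde G=-\lambda\tilde U\tilde V^\top-S.$$

If $S\neq0$, apply Lemma A.2 to its top singular vectors, and use $\|\Theta\|_F^2=2$ and the failure of alternative 2. There are two cases.

- If $\sigma_r(X)\ge\theta$, then $\tilde X=X$ and $\|S\|\le\lambda+\beta\sigma_r(X)+\Gamma z/8$.
- Otherwise, $\|S\|\le\lambda+2\beta\theta+\Gamma z/8\le\lambda+\Gamma z/4$.

Thus $(\tilde X,\tilde G)$ is $(\Gamma z/4)$-stable.

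By (A.2),

$$\|G-\tilde G\|_F^2\le\|G\tilde V+\lambda\tilde U\|_F^2+\|G^\top\tilde U+\lambda\tilde V\|_F^2\le\|\nabla F\|_F^2/\theta.\tag{D.1}$$

Take $f_0=f(X)+\langle G,\tilde X-X\rangle$. Then

$$f(Y)-f_0-\langle\tilde G,Y-\tilde X\rangle=\big[f(Y)-f(X)-\langle G,Y-X\rangle\big]+\langle G-\tilde G,Y-\tilde X\rangle.$$

Since $\mathcal T(\tilde X)\subset\mathcal T(X)$, the bracket obeys (2.1). Hence (B.1) holds for $(\tilde X,\tilde G)$ with

$$\xi=\|X-\tilde X\|_F+\frac{\|G-\tilde G\|_F}{\beta}\le\sqrt r\,\theta+\frac{\|\nabla F\|_F}{\beta\sqrt\theta}\le\frac{\Gamma z}{2C_0\beta}.$$

The last step uses the failure of alternative 1.

Proposition B.1 gives $\|\tilde X-Z\|_F\le z/2$, so $\sigma_r(\tilde X)\ge z/2$. Nothing was deleted, that is, $\tilde X=X$, and (D.1) holds with $z/2$ in place of $\theta$. Applying the proposition again gives

$$\|X-Z\|_F\le\frac{\sqrt2\,C_0\,\|\nabla F\|_F}{\Gamma\sqrt z}.\qquad∎$$

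### D.2. Proof of Theorem 3.2

For $\beta\ge\alpha$, the derivatives

$$\partial_\beta\rho^*_{\rm RS}=\frac{2\beta(\beta-\alpha)}{(2\beta-\alpha)^2}-1,\qquad \partial_\beta\rho^*_{\rm H}=-\frac{3\beta^2-2\alpha\beta+3\alpha^2}{(3\beta-\alpha)^2}$$

are at least $-1$. So Proposition B.1 applies with $\beta'$ in place of $\beta$ and with margin at least $\Gamma/2$.

Put $\Delta=\|X_+-X\|_F$ and $\tilde G=\nabla f(X)+\beta'(X_+-X)$. By (3.1), the pair $(X_+,\tilde G)$ is $0$-stable for the parameter $\beta'$. Define

$$g(Y)=f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac{\beta'}2\|Y-X\|_F^2.$$

Expanding around $X_+$,

$$g(Y)=g(X_+)+\langle\tilde G,Y-X_+\rangle+\tfrac{\beta'}2\|Y-X_+\|_F^2.$$

We now check (B.1) for $(X_+,\tilde G)$ with $\xi=3\Delta$.

Under (RS), for $Y\in\mathcal M$,

$$g(Y)-\tfrac{\beta'-\alpha}2\big(\|Y-X_+\|_F+\Delta\big)^2\le f(Y)\le g(Y).$$

This gives (B.1) with $f_0=g(X_+)$.

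Under (H), polarization gives $|\nabla^2f[M,W]|\le\beta\|M\|_F\|W\|_F$ for $M,W\in\mathcal M$, at every point of rank at most $2r$. Splitting an SVD into two parts extends this to $M,W$ of rank at most $2r$, with constant $2\beta$. Integrating from $X$ to $X_+$ gives

$$|\langle\nabla f(X_+)-\tilde G,W\rangle|\le3\beta'\Delta\|W\|_F\qquad\text{for }W\in\mathcal T(X_+).$$

Together with (2.1) based at $X_+$, this gives (B.1) with $f_0=f(X_+)$.

In both cases, Proposition B.1 and the triangle inequality yield

$$\|X-Z\|_F\le C\beta\Delta/\Gamma.$$

By von Neumann's trace inequality, $X_+$ minimizes $g+\lambda\|\cdot\|_*$ over $\mathcal M$. Comparing its value with those at $X$ and at $Z$, and using (2.1), gives

$$\Psi(X)-\Psi(X_+)\ge\tfrac{\beta'-\beta}2\Delta^2,\qquad \Psi(X_+)-\Psi(Z)\le\tfrac{\beta'-\alpha}2\|X-Z\|_F^2\le\frac{C\beta^3}{\Gamma^2}\Delta^2.$$

Hence $\Psi(X_+)-\Psi(Z)\le\Lambda\big(\Psi(X)-\Psi(X_+)\big)$, where $\Lambda=C\beta^3/(\Gamma^2(\beta'-\beta))\ge1$. Rearranging gives the contraction factor $\Lambda/(1+\Lambda)\le1-1/(2\Lambda)$. ∎
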